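# Counting Triangles from Windows of a Random Walk: Lower Bounds and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to estimate the number of triangles in an online social network is to run a simple random walk and inspect the last $l$ visited vertices and their neighbor lists. We prove lower bounds for every estimator that sees these windows up to renaming of the vertices. For graphs with $m$ edges and $T$ triangles, let $B=m^{3/2}/(T\sqrt l)+m/T^{2/3}$, and fix any $\eta>0$. Even with constant mixing time and a known degree sequence, an approximation ratio below $3/2$ requires $\Omega(\min\{m,B\}^{1-\eta})$ steps, and a ratio below $2$ requires $\Omega(\min\{m/\sqrt T,B\}^{1-\eta})$ steps. When $T\le\sqrt{m/l}$, the second bound holds for every ratio below $3$. For $l\ge3$ and polylogarithmic mixing time, with $m$ and the order of $T$ given, we provide estimators showing that these exponents are optimal and that the thresholds $3/2$ and $3$ cannot be raised.

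**Keywords:** Random walk · Triangle counting · Lower bounds · Moment matching

## 1 Introduction

The number of triangles is a basic measure of clustering in an online social network (OSN). An outside analyst can usually reach the network only through an application programming interface (API) that returns the neighbors of a given user, so the count has to be estimated from a crawl.

Wu, Long, Fu and Chen [1] do this in two stages. They estimate the number of edges $m$ from the common neighbors of far-apart vertices of a random walk. They then multiply it by a triangle density, averaged over the states of an *expanded Markov chain* [3] that remembers the last $l$ vertices. Their best variant walks on the original graph and has $l=3$.

There is much room to refine the second stage. One could lengthen the window, use all overlaps among its neighbor lists, or replace the average by a biased or nonlinear statistic. There is also a natural target. With random edges and freely chosen API calls, about $m/T^{2/3}$ calls are necessary and sufficient to estimate the number $T$ of triangles [7].

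In this paper, we bound what all such refinements can achieve. We allow an arbitrary function of the sequence of windows, each seen with its neighbor lists and up to renaming of the vertices. Put
$$B=\frac{m^{3/2}}{T\sqrt l}+\frac{m}{T^{2/3}} .$$

**Table 1.** Worst-case number of steps of an $l$-window estimator, $l\ge3$, given $m$ and the order of $T$. For each entry $F$, we prove a lower bound $\Omega(F^{1-\eta})$ for every fixed $\eta>0$ at constant mixing time, and an upper bound $O((\tau\log m)^{3/2}F)$ at mixing time $\tau$.

| Approximation ratio | Steps $F$ |
|---|---|
| $1<\gamma<3/2$ | $\min\{m,\ B\}$ |
| $3/2<\gamma<2$ | $\min\{m/\sqrt T,\ B\}$ |
| $2\le\gamma<3$, provided $T\le\sqrt{m/l}$ | $m/\sqrt T$ |
| $\gamma>3$ | $m/T^{2/3}$ |

For example, let $T=\sqrt m$ and let $l$ be constant. The optimal exponent of $m$ is then $2/3$ for ratios above $3$, it is $3/4$ for ratios between $3/2$ and $3$, and it is $1$ for ratios below $3/2$. The walk sees triangles after about $m^{2/3}$ steps, but it needs almost $m$ steps to count them within 10%.

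Our contributions are the following.

- We prove the lower bounds in Table 1. To our knowledge, no bound above $m/T^{2/3}$ was known for window estimators that are given $m$. The bounds also apply to the global clustering coefficient.
- We give matching estimators. Hence, for accurate counting, a window of length $l$ saves at most a factor of about $\sqrt l$, and this saving is attained between the limits $m$ and $m/T^{2/3}$.
- We show that the cost jumps at the approximation ratios $3/2$ and $3$.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 proves the lower bounds. Section 5 gives the estimators and their cost, and Section 6 concludes. Two calculations are deferred to the Appendix.

## 2 Related Work

**Estimation by random walk.** Hardiman and Katzir [2] estimate clustering coefficients from three consecutive vertices of a walk. Chen et al. [3] develop the expanded Markov chain for graphlet concentrations, and Chen and Lui [4] also use the neighbors of the visited vertices. Wu et al. [1] supply the normalization needed for counts. These works analyze particular estimators. Bera and Seshadhri [5] combine a walk with further queries chosen after the walk, which is outside our class.

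**Query complexity.** Eden, Levi, Ron and Seshadhri [6] prove that $\Omega(\min\{m,m^{3/2}/T\})$ queries are needed when a query returns one degree, one neighbor or one adjacency. This bound fails when a call returns a whole list. In that model, with random edges, Tětek and Thorup [7] prove the bounds $\tilde O(m/(\epsilon^2T^{2/3}))$ for relative error $\epsilon$ and $\Omega(m/T^{2/3})$. The same exponent appears in two-pass adjacency list streaming [8]. Our result shows that, for constant $l$ and ratios below $3/2$, the larger bound of [6] returns up to the loss $\eta$, although whole lists are visible.

**Techniques.** Feige [9] shows that degree queries do not efficiently approximate the average degree within a factor below $2$. Our Pair 2 combines the contrast between stars and matchings behind that barrier with the idea in [6] of adding edges to a side of a complete bipartite graph. Moment matching is a standard method for support size lower bounds [10]. Klusowski and Wu [11] match subgraph counts to prove lower bounds under independent vertex sampling. They also use negative weights to cancel covariances, and we borrow those weights in Section 5.3. Separating edges by the number of triangles they lie in is also standard [6,12]. The new parts here are the three hard pairs and the reduction to overlapping windows of one walk.

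## 3 Problem, Background, and Window Estimators

Let $G=(V,E)$ be a connected simple graph with $m$ edges and $T\ge1$ triangles. We write $N(v)$ for the neighbors of $v$, $d_v=|N(v)|$, and $\theta(u,v)=|N(u)\cap N(v)|$. A graph with $m$ edges has at most $m^{3/2}$ triangles. We put
$$R=m^{3/2}/T\ge1,\qquad\text{so that}\qquad B=R/\sqrt l+R^{2/3}.$$

### 3.1 Random Walks

The simple random walk $y_0,\dots,y_L$ starts at a seed and moves to a uniformly random neighbor at each step. The API supplies $N(y_i)$ for every $i$.

The *lazy* walk stays in place with probability $1/2$ at each step. The *mixing time* $\tau$ is the number of lazy steps needed, from the worst start, to come within total variation distance $1/4$ of stationarity. After $\tau\lceil\log_2(1/\xi)\rceil$ lazy steps the distance is at most $\xi$ [14].

### 3.2 Window Estimators

The *pattern* of a sequence $(v_1,\dots,v_j)$ of vertices records which entries are equal, which are adjacent, and the number
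$$\Big|\bigcap_{i\in I}N(v_i)\Big|\qquad\text{for every nonempty } I\subseteq\{1,\dots,j\}.$$
By inclusion and exclusion, this is all the information in these vertices and their neighbor sets, up to renaming.

The *view* of the walk is the sequence of patterns of the windows $(y_{\max\{0,i-l+1\}},\dots,y_i)$, for $0\le i\le L$. An *$l$-window estimator* is any randomized function of the view and of $m$. In the lower bounds it may also know the degree sequence. Its time and memory are unlimited. What it cannot do is choose the vertices to visit, or directly compare identifiers obtained $l$ or more steps apart.

An estimator has *ratio* $\gamma$ on $G$ if, from every seed, its output lies in $[T/\gamma,T]$ with probability at least $2/3$. An output in $[c_1T,c_2T]$ gives ratio $c_2/c_1$ after rescaling.

*Example 1.* Let $Y$ be the average of $\frac13d_{y_i}\mathbf 1[y_{i-1}y_{i+1}\in E]$ along the walk. Algorithm SRW1 of [1] outputs $\widehat mY$, where $\widehat m$ estimates $m$, and $mY$ is a $3$-window estimator.

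Now replace $Y$ by any function of the view, and let $\widehat m$ be obtained in any way. Suppose that $\widehat m$ and $\widehat mY$ are each within 10% of their targets with probability $0.9$. Then $mY\in[\frac9{11}T,\frac{11}9T]$ with probability at least $0.8$, which gives ratio $121/81<3/2$. Thus our strongest bound applies to all such two-stage algorithms.

## 4 Lower Bounds

Section 4.1 builds pairs of graphs, called *cores*, that a few random vertices cannot tell apart. Section 4.2 places a core inside a rapidly mixing network, and Section 4.3 chooses the parameters.

### 4.1 Three Pairs of Cores

The *profile* of a sequence of vertices is its pattern with the degrees left out. That is, an intersection size is recorded only when $I$ indexes at least two distinct vertices. For graphs $H$ and $H'$, not necessarily connected, let $\delta_K(H,H')$ be the total variation distance between the profiles of $K$ independent uniform vertices of $H$ and of $H'$.

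**Lemma 1.** *For every $K\ge2$ and $\epsilon>0$ there are finite multisets $A\ne\emptyset$ and $A'$ of odd positive integers, with all multiplicities divisible by $3$, such that*
$$\sum_{u\in A}u^j=\sum_{u\in A'}u^j\quad(2\le j\le K),\qquad \sum_{u\in A'}u\le\epsilon\sum_{u\in A}u. \tag{1}$$

*Proof.* Let $z\ge3$ be odd. For $0\le i<K$, put $u_i=z^i$ and $\lambda_i=\prod_{k\ne i}u_k/(u_k-u_i)$. Lagrange interpolation at $0$ gives $\sum_i\lambda_iu_i^{j-1}=0$ for $2\le j\le K$. As $z\to\infty$, we have $\lambda_0\to1$ and $\lambda_i\to0$ for $i\ge1$. Fix $z$ with $\sum_{i\ge1}|\lambda_i|\le\epsilon\lambda_0$.

Choose an integer $Q>0$ such that every $c_i=Q\lambda_i/u_i$ is an integer multiple of $3$. Put $|c_i|$ copies of $u_i$ into $A$ if $c_i>0$, and into $A'$ otherwise. Since $c_iu_i^j=Q\lambda_iu_i^{j-1}$, both parts of (1) follow. □

Fix $A$ and $A'$ for a small $\epsilon$, and let $D$ be a large odd integer. In each pair below, we add isolated vertices if needed, so that both graphs have the same number of vertices.

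**Pair 1: books against triangles.** A *book with $b$ pages* consists of two adjacent *spine* vertices and $b$ *pages*, each adjacent to exactly these two vertices.

The graph $H$ has a book with $(uD+1)/2$ pages for each $u\in A$. The graph $H'$ has such a book for each $u\in A'$. Add books with no pages until both graphs have equally many books. Let $S_j$ and $S_j'$ be the sums of $\binom bj$ over the books of $H$ and of $H'$. Finally, add $r=\frac23(S_1-S_1')$ disjoint triangles to $H'$.

**Pair 2: stars against a matching.** The forest $\Phi$ has a star with $uD$ leaves for each $u\in A$. Let $U$ be its vertex set. The forest $\Phi'$ on $U$ has a star with $uD$ leaves for each $u\in A'$, and a matching that covers all but at most one of the remaining vertices.

Obtain $H$ from $\Phi$, and $H'$ from $\Phi'$, by joining all of $U$ to an independent set $W$ of $D$ new vertices. Then add a set $Z$ of $2(|E(\Phi)|-|E(\Phi')|)$ vertices, which are isolated in $H$ and perfectly matched in $H'$.

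**Pair 3: a cone against triangles.** Let $t=\Theta(\sqrt D)$ be a multiple of $3$. The graph $H$ consists of the complete tripartite graph $K_{1,t,t}$ and $t^2+1$ disjoint edges. The graph $H'$ consists of $K_{t+1,t+1}$ and $t^2/3$ disjoint triangles.

The same idea underlies all three pairs. The two graphs have about equally many edges that lie in exactly one triangle. A typical triangle contains two such edges against three in Pair 1, one against two in Pair 2, and one against three in Pair 3. The rest of each construction hides this difference.

**Lemma 2.** *Let $(\gamma_0,\alpha,\beta)$ be $(\frac32,1,2)$ for Pair 1, $(2,2,1)$ for Pair 2, and $(3,1,\frac32)$ for Pair 3. Fix $1<\gamma<\gamma_0$, $K\ge2$ and a sufficiently small $\epsilon$. For all large odd $D$:*

1. *$H$ and $H'$ have the same number $\Theta(D)$ of vertices and the same number of edges;*
2. *both have $\Theta(D^\alpha)$ triangles, and $H$ has more than $\gamma$ times as many as $H'$;*
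3. *$\delta_K(H,H')=O(D^{-\beta})$.*

*Proof.* See Appendix A. □

### 4.2 From Cores to Networks

Let $H$ have vertex set $X$ with $|X|=n$, and let $\sigma,w,a$ be positive integers. We add the following vertices to $H$.

- A *hub* $s$.
- For every ordered pair $(x,y)\in X^2$ with $xy\notin E(H)$, including $y=x$, a *pendant* $p(x,y)$ adjacent only to $x$.
- For every $x\in X$ and $1\le i\le\sigma n$, a *connector* $c(x,i)$ adjacent to $x$ and $s$.
- Enough *fillers*, adjacent only to $s$, to make $d_s=\sigma^2wn^2$.

Every core vertex now has degree $(\sigma+1)n$, and a fraction $1/(\sigma w)$ of the neighbors of the hub are connectors. Finally, replace every vertex by $a$ nonadjacent copies and every edge by $K_{a,a}$. Call the result $G(H)$.

The graph $G(H)$ is connected and has $\Theta(\sigma^2wn^2a^2)$ edges. It has exactly $a^3$ times as many triangles as $H$. Its degree sequence depends on $H$ only through $n$ and $|E(H)|$.

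Its mixing time is at most $150$. Indeed, from any vertex, three lazy steps end at a uniformly random copy of the hub with probability at least $1/32$. Two lazy walks can therefore be coupled within $150$ steps, except with probability $(31/32)^{50}<1/4$.

**Lemma 3.** *Let $H$ and $H'$ both have $n$ vertices, let $K\ge1$, and suppose that $l\le w$ or $L\le w$. The views of $L$-step walks on $G(H)$ and $G(H')$, started at a copy of the hub, have total variation distance at most*
$$\frac{L}{\sigma w}\left(\delta_K(H,H')+(3/\sigma)^K\right). \tag{2}$$

*Proof.* For general $a$, the walk consists of the walk for $a=1$ together with independent uniform copy numbers. Its view is a function of these numbers and of the view for $a=1$. So we may assume $a=1$.

*Generating the walk.* A *draw* is a fresh uniform element of $X$. We generate the steps as follows.

- At the hub, with probability $1/(\sigma w)$, draw $x$ and move to $c(x,i)$ for a uniform $i$. Otherwise move to a uniform filler.
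- At a core vertex $x$, with probability $1/(\sigma+1)$, draw $y$. Move to $y$ if $xy\in E(H)$, and to $p(x,y)$ if not. With the remaining probability, move to $c(x,i)$ for a uniform $i$.
- At any other vertex, move to a uniform neighbor, without a draw.

This is exactly the simple random walk.

Call the hub and the fillers *outer*, and all other vertices *inner*. An *episode* begins with a draw made while no episode is running. It ends when the walk has next visited $w$ outer vertices in a row. Inner vertices are visited only during episodes. A window has at most $w+1$ entries, so its inner vertices all come from one episode. Episodes begin with a draw at the hub, so the expected number that begin within $L$ steps is at most $L/(\sigma w)$.

*Episodes have few draws.* Let $\rho$ be the probability that a walk from a core vertex makes a draw before it reaches the hub. Then
$$\rho=\frac1{\sigma+1}+\frac{\sigma}{\sigma+1}\cdot\frac\rho2,\qquad\text{so}\qquad\rho=\frac2{\sigma+2}.$$
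From a pendant or a connector, this probability is at most $\rho$. Once at the hub, the walk makes another draw in the same episode with probability at most $w/(\sigma w)$. Hence, whatever the past, a draw is followed by another in its episode with probability at most $3/\sigma$. An episode has more than $K$ draws with probability at most $(3/\sigma)^K$.

*Coupling.* Give each episode its own infinite sequence of draws. Independently for each episode, couple the sequences for $H$ and $H'$ so that their first $K$ entries have the same profile with probability $1-\delta_K(H,H')$. Use the same randomness for all other choices in the two walks.

Call an episode of the walk on $G(H)$ *bad* if the two profiles differ or the episode has more than $K$ draws. Whether an episode begins within $L$ steps is independent of its own pair of sequences. Thus (2) bounds the probability that a bad episode begins within $L$ steps.

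Suppose that none does. Name each visited core vertex, pendant and connector using the positions of its defining draws in the episode. The only move whose kind depends on the core tests whether two drawn vertices are adjacent. By induction, the two walks visit vertices with the same names at the same times. Equalities and adjacencies among the named vertices of an episode and the outer vertices are determined by the profile.

It remains to compare the number of common neighbors of a nonempty set $J$ of vertices in a window.

- If $J$ contains a pendant, connector or filler, every common neighbor is the hub or a drawn core vertex. Their number is determined by the adjacencies above.
- If $J$ is just the hub or just one core vertex, the number is a degree, which is the same in both graphs.
- If $J$ consists of the hub and core vertices, the number is $\sigma n$ when there is one core vertex, and $0$ when there are more.
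- If $J$ consists of two or more core vertices, all their common neighbors lie in the core. Their number is part of the profile.

Therefore the two views are equal. □

### 4.3 Number of Steps

**Theorem 1.** *Fix $\gamma>1$ and $0<\eta<1$. Let $m\ge1$, $1\le T\le m^{3/2}$ and $l\ge1$. Let $F$ be any of the following quantities whose condition holds:*
$$F=\begin{cases}\min\{m,\ B\}&\text{if }\gamma<3/2,\\[2pt] \min\{m/\sqrt T,\ B\}&\text{if }\gamma<2,\\[2pt] \min\{m/\sqrt T,\ R^{3/4}l^{-1/8}+R^{2/3}\}&\text{if }\gamma<3,\\[2pt] m/T^{2/3}&\text{for every }\gamma.\end{cases}$$
*There are two connected graphs with the same degree sequence, $\Theta(m)$ edges, $\Theta(T)$ triangles and mixing time at most $150$, such that every $l$-window estimator with ratio $\gamma$ on both needs $\Omega(F^{1-\eta})$ steps. The implied constants depend only on $\gamma$ and $\eta$.*

*Proof.* We use graphs $G(H)$ and $G(H')$ whose triangle counts differ by a factor greater than $\gamma$. Their intervals of acceptable outputs are disjoint. So an estimator with ratio $\gamma$ on both requires the two views to have total variation distance at least $1/3$.

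*The last bound, and long windows.* Fix an integer $k>\gamma$. Let $H$ consist of $k$ disjoint triangles. Let $H'$ consist of one triangle and $3(k-1)$ disjoint edges. Add isolated vertices to $H$ to equalize the numbers of vertices.

Take $K=\sigma=1$, $w=\lceil R^{2/3}\rceil$ and $a=\lceil T^{1/3}\rceil$. The two networks have $\Theta(m)$ edges and $\Theta(T)$ triangles. As $\delta_1=0$, Lemma 3 gives distance at most $3L/w$ for $L\le w$. Hence $L\ge R^{2/3}/9$.

This proves the last bound. It also proves the others when $l>R^{2/3}$, since then $1\le F\le2R^{2/3}$.

*The case $l\le R^{2/3}$.* For the first three bounds, use Pairs 1, 2 and 3 respectively. Put $\kappa=3-\alpha+6/K$, where $K\ge2$ is so large that $(3-\alpha)/\kappa\ge1-\eta$. Set
$$w=\left\lceil\max\{l,\ m/T^{2/\alpha}\}\right\rceil,\qquad\Lambda=R/w^{3/2}.$$
Since $m/T^{2/\alpha}\le w\le2R^{2/3}$, we have $2^{-3/2}\le\Lambda\le T^{(3-\alpha)/\alpha}$.

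Choose an odd $D=\Theta(\Lambda^{1/\kappa})$ that is large enough for Lemma 2, and let $\sigma=\lceil D^{2/K}\rceil$. Then
$$\sigma^3D^{3-\alpha}=\Theta(\Lambda).$$
In particular $D^\alpha=O(T)$, so there is a positive integer $a=\Theta(T^{1/3}D^{-\alpha/3})$. Both networks have $\Theta(D^\alpha a^3)=\Theta(T)$ triangles. Their number of edges is
$$\Theta(\sigma^2wD^2a^2)=\Theta\big(wT^{2/3}(\sigma^3D^{3-\alpha})^{2/3}\big)=\Theta\big(wT^{2/3}\Lambda^{2/3}\big)=\Theta(m).$$

We have $\sigma^{-K}\le D^{-2}\le D^{-\beta}$. By Lemmas 2 and 3, the views have distance $O(LD^{-\beta}/w)$. Put $F_0=w\Lambda^{\beta/(3-\alpha)}$. Since $w\ge1$,
$$L=\Omega(w\Lambda^{\beta/\kappa})=\Omega\big(F_0^{(3-\alpha)/\kappa}\big).$$
Substituting $w$ gives
$$F_0=\begin{cases}R/\sqrt w=\Theta(\min\{m,\ R/\sqrt l\})&\text{for Pair 1},\\[2pt] R/\sqrt w=\Theta(\min\{m/\sqrt T,\ R/\sqrt l\})&\text{for Pair 2},\\[2pt] R^{3/4}w^{-1/8}=\Theta(\min\{m/\sqrt T,\ R^{3/4}l^{-1/8}\})&\text{for Pair 3}.\end{cases}$$
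Both $R/\sqrt l$ and $R^{3/4}l^{-1/8}$ are at least $R^{2/3}$ in this case. Thus $F_0=\Theta(F)$, and the theorem follows because $F\ge1$. □

When $T\le\sqrt{m/l}$, we have $R^{3/4}l^{-1/8}\ge m/\sqrt T$. The third value of $F$ is then $m/\sqrt T$, as in Table 1.

Graphs with the same degree sequence have equally many wedges. Hence Theorem 1 also holds for multiplicative approximation of the global clustering coefficient.

**Remark.** The framework of [1] also allows walks on the subgraph relationship graph $G^{(d)}$. Its nodes are the connected $d$-vertex sets of $G$, and two nodes are adjacent when they share $d-1$ vertices. For fixed $d\ge2$ and any fixed ratio, these walks need $\Omega(m)$ steps from a worst-case start, even with no limit on the window and with $G$ mixing in constant time.

To see this, take $k>\gamma$ cliques of size $\Theta(T^{1/3})$ in one graph and one such clique in the other. Pad both with disjoint edges to the same number $\Theta(m)$ of edges. Join a hub to every vertex $v$ by $d_v$ disjoint paths of length $d+1$. From anywhere, the lazy walk is at the hub after $d+1$ steps with constant probability, so the mixing time is constant.

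A node of $G^{(d)}$ containing the hub has $\Omega(m)$ neighbors that contain the hub and $O(d)$ that do not. The walk therefore loses the hub with probability $O(1/m)$ per step. Until it does, it sees only the ball of radius $d$ around the hub, which is the same in both graphs.

## 5 Matching Estimators and Cost Analysis

In this section the estimator is given $m$, an upper bound $\tau$ on the mixing time, and $T$ up to a constant factor. Thresholds that depend on $T$ may be taken larger by a constant factor. We fix a small $\epsilon>0$, on which implied constants may depend.

### 5.1 Independent Samples

Let $g=\tau\lceil c\log m\rceil$ for a large constant $c$. Before each sample we skip $\mathrm{Bin}(g,1/2)$ steps, which has the effect of $g$ lazy steps. The sample $(x,y,z)$ is the current vertex and the next two.

We use $O(m^{3/2})$ samples in total, so their joint law is within total variation distance $0.01$ of independent stationary samples. We analyze the latter. A given two-step walk $(x,y,z)$ has probability $1/(2md_y)$, and $(x,y)$ is a uniform directed edge. Each sample costs at most $g+2$ steps, and $j$ consecutive samples fit in a window of length $j(g+3)$.

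We repeatedly use the fact that
$$0\le Y\le b\quad\Longrightarrow\quad \mathrm{Var}[Y]\le b\,E[Y]. \tag{3}$$
If also $E[Y]=O(T)$, Chebyshev's inequality shows that $O(1+b/T)$ samples estimate $E[Y]$ within $\epsilon T$ with probability $0.9$.

### 5.2 Short Windows

Call an edge $uv$ *heavy* if $\theta(u,v)>t$, and *light* otherwise. There are at most $3T/t$ heavy edges. Let
$$Y_t=m\,\theta(x,y)\,\mathbf 1[\theta(x,y)\le t].$$
Then $Y_t\le mt$, and $E[Y_t]$ counts every triangle once for each of its light edges.

**(a)** For $t=T$, all edges are light and $E[Y_t]=3T$. This takes $O(m)$ samples.

**(b)** For $t=3\sqrt{T/\epsilon}$, at most $(3T/t)^2=\epsilon T$ triangles have two or more heavy edges. So $2(1-\epsilon)T\le E[Y_t]\le3T$. This takes $O(m/\sqrt T)$ samples.

**(c)** For $t=3T^{1/3}\epsilon^{-2/3}$, at most $(3T/t)^{3/2}=\epsilon T$ triangles have three heavy edges. So $(1-\epsilon)T\le E[Y_t]\le3T$. This takes $O(m/T^{2/3})$ samples.

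**(d)** For $t=2\sqrt m/\epsilon$, we add to $Y_t$ the term
$$Y'=m\,d_y\,\mathbf 1[xz\text{ is a heavy edge and }d_y\le\sqrt m].$$
Its expectation is the sum, over the heavy edges, of the number of common neighbors of degree at most $\sqrt m$. At most $2\sqrt m=\epsilon t$ vertices have larger degree. Hence $3(1-\epsilon)T\le E[Y_t+Y']\le3T$. As $Y_t+Y'=O(m^{3/2})$, this takes $O(R)$ samples.

### 5.3 Long Windows

Suppose that a window holds $j\ge3$ sampled directed edges $e_i=(x_i,y_i)$. Put $M=2m$ and $h=\sqrt{M/j}$. Call a vertex *high* if its degree exceeds $h$, and *low* otherwise. Let $T_i$ be the number of triangles with exactly $i$ high vertices. Define
$$\begin{aligned}
f_0&=\tfrac M2\,\theta(x_1,y_1)\,\mathbf 1[x_1,y_1\text{ low}],\\
f_1&=\frac{M^2}{2d_{x_2}}\,\mathbf 1[x_1,y_1\text{ low},\ x_2\text{ high},\ x_1y_1x_2\text{ a triangle}],\\
f_2&=\frac{M^2\theta(x_1,x_2)}{2d_{x_1}d_{x_2}}\,\mathbf 1[x_1,x_2\text{ high and adjacent}],\\
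f_3&=\frac{M^3}{6d_{x_1}d_{x_2}d_{x_3}}\,\mathbf 1[x_1x_2x_3\text{ a triangle of high vertices}].
\end{aligned}$$
Since $\Pr[x_i=v]=d_v/M$, their expectations are $3T_0+T_1$, $T_1$, $T_2+3T_3$ and $T_3$. Therefore
$$f(e_1,e_2,e_3)=\tfrac13f_0+\tfrac23f_1+f_2-2f_3$$
has expectation $T$. The combination $f_2-2f_3$ is a degree-weighted form of the clique estimator of [11].

Let $\widehat T_j$ be the average of $f$ over all ordered triples of distinct sample indices. It is a function of $m$ and the pattern of the window.

**Lemma 4.** *$E[\widehat T_j]=T$ and $\mathrm{Var}[\widehat T_j]=O\big(T(m/j)^{3/2}\big)$.*

*Proof.* See Appendix B. □

### 5.4 Cost Analysis

**Theorem 2.** *Fix $\gamma>1$ and let $l\ge3$. Given $m$, a bound $\tau$ on the mixing time, and $T$ up to a constant factor, there is an $l$-window estimator with ratio $\gamma$ that uses $O((\tau\log m)^{3/2}F)$ steps, where*
$$F=\begin{cases}\min\{m,\ B\}&\text{for every }\gamma,\\ \min\{m/\sqrt T,\ B\}&\text{if }\gamma>3/2,\\ m/T^{2/3}&\text{if }\gamma>3.\end{cases}$$

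*Proof.* For small enough $\epsilon$, estimators (a), (b) and (c) give the terms $m$, $m/\sqrt T$ and $m/T^{2/3}$. It remains to reach any ratio above $1$ in $O(g^{3/2}B)$ steps.

If $l<3(g+3)$, estimator (d) uses $O(gR)=O(g^{3/2}R/\sqrt l)$ steps.

Otherwise, put $j=\min\{\lfloor l/(g+3)\rfloor,\ \lceil R^{2/3}\rceil+2\}$. By Lemma 4, $\mathrm{Var}[\widehat T_j]/T^2=O(R/j^{3/2})$. Averaging $O(1+R/j^{3/2})$ disjoint batches of $j$ consecutive samples gives error at most $\epsilon T$ with probability $0.9$. The number of steps is $O(g(j+R/\sqrt j))=O(g^{3/2}B)$. □

## 6 Conclusion

We have bounded how far a window statistic of the simple random walk can improve the triangle estimator of [1]. On rapidly mixing graphs, with $l\ge3$ and with $m$ and the order of $T$ given, the upper and lower bounds have the same exponents throughout Table 1.

Our bounds do not always meet for $2\le\gamma<3$ with $T>\sqrt{m/l}$, or at the exact ratios $3/2$ and $3$. We also do not know whether the loss $\eta$ can be removed. Finally, Theorem 1 is not a space lower bound, since it does not cover algorithms that keep selected identifiers and compare them with much later lists.

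## Appendix

### A Proof of Lemma 2

We first reduce the comparison of profiles to sequences that lie inside one component. Implied constants may depend on $K$, $A$ and $A'$.

Consider two finite sets, each divided into parts. Suppose that every sequence of at most $K$ elements from one part has a *label*. Suppose also that the label of a sequence determines the labels of its subsequences, by the same rule in both sets.

Let $p_i(\phi)$ be the probability that $i$ independent uniform elements of the first set lie in one part and have label $\phi$. Define $p_i'(\phi)$ likewise for the second set. The *description* of a sequence of $K$ elements consists of the partition of its positions according to parts, and the label of each block.

**Claim 1.** *If $\|p_i-p_i'\|_1\le\delta$ for all $i\le K$, then the descriptions of $K$ independent uniform elements of the two sets have total variation distance $O(\delta)$.*

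*Proof.* For a partition $\Pi$ of the positions, let $q_\Pi$ and $q'_\Pi$ be the vectors of probabilities of the descriptions with partition $\Pi$.

Consider the event that each block $I$ of $\Pi$ lies within a part and has a prescribed label $\phi_I$. By independence, its probability is $\prod_Ip_{|I|}(\phi_I)$. The event is the disjoint union of one description with partition $\Pi$ and of descriptions with strictly coarser partitions. Each coarser description contributes to exactly one choice of the labels $\phi_I$.

The vectors of products for the two sets differ by at most $K\delta$ in $\ell_1$ norm, as one sees by replacing one factor at a time. Hence
$$\|q_\Pi-q'_\Pi\|_1\le K\delta+\sum_{\Pi'\text{ strictly coarser than }\Pi}\|q_{\Pi'}-q'_{\Pi'}\|_1 .$$
Induction on the number of blocks proves the claim. □

The *type* of a set of vertices is its profile up to reordering. For each type of $j$-set, count the $j$-sets of that type that lie within a component of $H$, and do the same for $H'$. Let $\Delta_j$ be the sum, over all types, of the absolute difference between the two counts.

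**Claim 2.** *If $H$ and $H'$ both have $n$ vertices, then $\delta_K(H,H')=O\big(\sum_{j=2}^K\Delta_j/n^j\big)$.*

*Proof.* Apply Claim 1 with components as parts and profiles as labels. Vertices in different components are distinct, nonadjacent and have no common neighbor. So the description determines the whole profile.

Fix $j\le i\le K$. A given $j$-set is the set of entries of at most $K^K$ sequences of length $i$, and the number of these with a given profile depends only on its type. Thus $\|p_i-p_i'\|_1\le K^K\sum_{j\le i}\Delta_j/n^i$. Finally, $n^{-i}\le n^{-j}$, and $\Delta_1=0$ because all single vertices have the same type. □

**Pair 1.** By Lemma 1, $r$ is a positive integer for large $D$. The graphs have equally many spine edges. They also have equally many other edges, since
$$2S_1=2S_1'+3r. \tag{4}$$
Both have $\Theta(D)$ vertices. Their triangle counts are $S_1$ and $S_1'+r=\frac23S_1+\frac13S_1'$, and both are $\Theta(D)$. As $D\to\infty$, the ratio tends to a limit of at least $3/(2+\epsilon)$. This exceeds $\gamma$ for small $\epsilon$.

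Next, we claim that
$$S_j-S_j'=O(D^{j-2})\qquad(2\le j\le K). \tag{5}$$
For $b=(uD+1)/2$, we have $\binom b2=(u^2D^2-1)/8$. This has no term linear in $u$, so (1) gives (5) for $j=2$. For $j\ge3$, $\binom bj$ is a fixed polynomial of degree $j$ in $uD$, and (1) cancels its terms of degrees $j$ and $j-1$.

The $j$-sets within a component, for $2\le j\le K$, fall into the following classes.

- *$j$ pages.* They are pairwise nonadjacent, and any two or more have exactly two common neighbors. So the type does not depend on the book. The counts are $S_j$ and $S_j'$, and (5) applies.
- *One spine vertex and $j-1$ pages, with $j\ge3$.* The spine vertex and any nonempty set of these pages have exactly one common neighbor. Again the type does not depend on the book. The counts are $2S_{j-1}$ and $2S'_{j-1}$, which differ by $O(D^{j-3})$.
- *One spine vertex and one page, or two vertices of an isolated triangle.* These have the same type, namely an adjacent pair with one common neighbor. The total counts agree by (4).
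- *Both spine vertices and $j-2$ pages, or a whole isolated triangle.* Each graph has only $O(D^{j-2})$ such sets.

Hence $\Delta_j=O(D^{j-2})$, and Claim 2 gives $\delta_K=O(D^{-2})$.

**Pair 2.** Let $e=D\sum_{u\in A}u$ and $e'$ be the numbers of edges of $\Phi$ and $\Phi'$. Since $|U|=e+O(1)$,
$$e/2-O(1)\le e'\le(1/2+\epsilon)e+O(1).$$
The set $Z$ equalizes the numbers of edges of $H$ and $H'$, and both graphs have $\Theta(D)$ vertices. Every triangle consists of a forest edge and a vertex of $W$. The triangle counts are therefore $De$ and $De'$. Both are $\Theta(D^2)$, and their ratio exceeds $\gamma$ for small $\epsilon$ and large $D$.

Sample $K$ vertices of either graph. Except with probability $O(1/D)$, all of the following hold:

- the samples are distinct;
- no sample is a star center or the vertex left uncovered by $\Phi'$;
- no two samples are the ends of a matching edge in $\Phi'$ or in $Z$.

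On this event, two samples are adjacent exactly when one is in $U$ and the other is in $W$. Every sample in $U$ has exactly one neighbor in the forest.

For a set $J$ of at least two samples, let $\chi=1$ if $J\cap U$ lies in one component of the forest, and $\chi=0$ otherwise. The number of common neighbors of $J$ is
$$\begin{cases}0&\text{if }J\cap Z\ne\emptyset,\\ |U|&\text{if }J\subseteq W,\\ D+\chi&\text{if }J\subseteq U,\\ \chi&\text{otherwise.}\end{cases}$$
So the profile is determined, by the same rule in both graphs, by two pieces of data. The first is which of $U,W,Z$ contains each sample, and it has the same law in both graphs. The second is the partition of the samples in $U$ by components of the forest.

Condition on the first piece of data. Apply Claim 1 to $U$, with the components of the forest as parts and a constant label. Here $p_1=p_1'=1$. For $2\le i\le K$, (1) gives
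$$|U|^i\,|p_i-p_i'|\le\Big|\sum_{u\in A}(uD+1)^i-\sum_{u\in A'}(uD+1)^i\Big|+O(D)=O(D^{i-1}).$$
Thus $\delta_K=O(1/D)$.

**Pair 3.** Both graphs have $2t^2+2t+1$ edges and $n=\Theta(t^2)$ vertices. Their triangle counts are $t^2$ and $t^2/3$. The pairs within components are as follows.

| Kind of pair | In $H$ | In $H'$ |
|---|---|---|
| adjacent, one common neighbor | $t^2$ | $t^2$ |
| adjacent, no common neighbor | $t^2+1$ | $(t+1)^2$ |
| nonadjacent, $t+1$ common neighbors | $t(t-1)$ | $t(t+1)$ |
| adjacent, $t$ common neighbors | $2t$ | $0$ |

So $\Delta_2/n^2=O(t^{-3})$. For $j\ge3$, each graph has $O(t^j)$ sets of size $j$ within components, so $\Delta_j/n^j=O(t^{-j})=O(t^{-3})$. Claim 2 gives $\delta_K=O(t^{-3})=O(D^{-3/2})$. □

### B Proof of Lemma 4

Unbiasedness was shown in Section 5.3. Let $\bar f$ be the symmetrization of $f$, and let $\zeta_i$ be the variance of $E[\bar f\mid e_1,\dots,e_i]$. Hoeffding's formula for U-statistics [13] states that
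$$\mathrm{Var}[\widehat T_j]=\binom j3^{-1}\sum_{i=1}^3\binom3i\binom{j-3}{3-i}\zeta_i=O\Big(\frac{\zeta_1}j+\frac{\zeta_2}{j^2}+\frac{\zeta_3}{j^3}\Big). \tag{6}$$

**Bounds on $\zeta_2$ and $\zeta_3$.** Each of $f_0,\dots,f_3$ is nonnegative and has mean at most $3T$. The same holds for their conditional expectations. Since $\theta(u,v)\le\min\{d_u,d_v\}$,
$$f_0\le Mh,\qquad f_1,f_2\le M^2/h,\qquad f_3\le M^3/h^3 .$$
Moreover, $E[f_3\mid e_1,e_2]$ vanishes unless $x_1$ and $x_2$ are high. In that case it is at most $M^2\theta(x_1,x_2)/(6d_{x_1}d_{x_2})\le M^2/h$. The same bound holds for any two arguments of $f_3$. Applying (3) term by term gives
$$\zeta_2=O\big(T(Mh+M^2/h)\big),\qquad\zeta_3=O\big(T(Mh+M^2/h+M^3/h^3)\big).$$

**Bound on $\zeta_1$.** For a directed edge $e=(v,u)$, write
$$3E[\bar f\mid e_1=e]=\sum_{i=1}^3E[f\mid e_i=e]=\psi(e)+\text{constant}.$$
The constant collects the terms in which we condition on an argument that the function does not use. There are three cases.

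- If $v$ and $u$ are low, then $\psi(e)=\frac M6\theta(v,u)+\frac M3\theta^+(v,u)$, where $\theta^+$ counts the high common neighbors. So $0\le\psi(e)\le Mh$.
- If $v$ is low and $u$ is high, then $\psi(e)=0$.
- If $v$ is high, let $T_i(v)$ count the triangles through $v$ with exactly $i$ high vertices. The contributions of $\frac23f_1$, $f_2$ and $-2f_3$ give
$$\psi(e)=\frac M{d_v}\Big(\tfrac23T_1(v)+\big(T_2(v)+2T_3(v)\big)-2T_3(v)\Big)=\frac M{d_v}\Big(\tfrac23T_1(v)+T_2(v)\Big).$$
Each triangle counted on the right contains an edge from $v$ to a low vertex, and such an edge lies in at most $h$ triangles. Thus $T_1(v)+T_2(v)\le d_vh$, and again $0\le\psi(e)\le Mh$.

Summing over the directed edges gives $E[\psi]=T_0+\frac53T_1+2T_2\le2T$. By (3), $\zeta_1=O(TMh)$.

Substituting into (6) and using $h=\sqrt{M/j}$, we obtain
$$\mathrm{Var}[\widehat T_j]=O\left(T\Big(\frac{Mh}j+\frac{M^2}{hj^2}+\frac{M^3}{h^3j^3}\Big)\right)=O\big(T(m/j)^{3/2}\big).\qquad\square$$
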